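# A SHORT CONVERGENCE PROOF FOR A HYBRID PROJECTED GRADIENT METHOD IN BLIND DECONVOLUTION, WITH A CORRECTED SWITCHING TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Wu proposed a projected gradient method for bilevel blind deconvolution which switches between a total-variation model and its smoothing. Their main theorem states that the iterates have a feasible C-stationary accumulation point whenever a certain sequence of multipliers is bounded. A one-pixel example shows that the method as printed can cycle, so that this statement needs a correction. After one index in the switching test is shifted, the theorem is proved under its original hypotheses by a short elementary argument. C-stationarity is written without active sets, and exact and smoothed iterates are handled by a single passage to the limit. The argument also covers the printed method with bounded multipliers, apart from one explicitly described pattern of endless switching.

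## 1. Introduction.

When the blur of an imaging device is unknown, its point spread function has to be recovered along with the image. One variational strategy minimizes a single functional in both unknowns [3]. Hintermüller and Wu [8] instead let the image solve a total-variation (TV) problem and select the point spread function by a second objective. The nonsmooth lower level makes this a mathematical program with equilibrium constraints (MPEC). Their algorithm takes projected gradient steps on the original problem where it can, and on a smoothed problem elsewhere. Their main result, [8, Theorem 5.9], asserts that bounded multipliers yield a feasible C(larke)-stationary accumulation point.

Related work falls roughly into two groups. The first obtains stationarity from approximations; see [11] for complementarity constraints, [4] for variational inequalities of the second kind, and [13] for smoothing projected gradient methods. The second studies the nonsmooth problem directly and leads to trust-region methods [5, 6] or single-loop methods [12]. These works concern other algorithms, and the only earlier argument we know for the hybrid method is that of [8].

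In [8], the exact line search is justified through strong regularity and the directional differentiability of the solution mapping. Limits are then identified pixel by pixel, with further extractions of subsequences, in four cases for smoothed iterates and two for exact ones. The descent analysis imports two results from [7].

The present proof rests on one estimate, Lemma 3.3. Every iterate satisfies the same four continuous relations, with an error controlled by the smoothing parameter, and at error zero these relations are the pixelwise conditions of C-stationarity. This replaces all six limiting cases by continuity. The descent analysis needs one projection inequality, which we prove. No regularity of the nonsmooth solution mapping is used, and no result of [8] or [7] is invoked.

One qualification is unavoidable: *Theorem 5.9 of [8] is false for the algorithm exactly as printed.* Its switching test compares the current objective with the value *before* the latest exact step. The proof of [8, Lemma 5.8] needs the value *after* that step. With this correction we prove the whole theorem, with no added hypothesis. For the printed test we prove the theorem for every run on which the conclusion of that lemma holds.

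Several ingredients are borrowed. The equation $|x|p=x$ for the TV dual variable goes back at least to [2]. The equation $|x|w=(I-pp^\top)y$ appears in the proofs of [8] at pixels with $x\ne0$; our point is that it serves at all pixels and is stable under smoothing. Organizing a convergence proof around approximate stationarity is established practice for MPECs [1, 9]. The treatment of the smoothing parameter follows [8, 13], and the Armijo argument is classical [7].

Section 2 fixes the model, and section 3 treats stationarity. Section 4 contains the algorithm and the convergence theorem. The counterexample is given in section 5.

## 2. The bilevel model.

Let $\Omega$ be a finite set of pixels, $z\in\mathbb R^\Omega$ an observation, and $\alpha,\mu>0$. The discrete gradient $\nabla:\mathbb R^\Omega\to(\mathbb R^2)^\Omega$ carries Dirichlet boundary conditions and is therefore injective. We write $|\cdot|$ for the Euclidean norm in $\mathbb R^2$ and $\|\cdot\|$ for the other Euclidean norms. The set $Q\subset\mathbb R^m$ is nonempty, convex and compact, with projection $P_Q$ and normal cone $N_Q$.

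As in [8], the matrix $K(h)\in\mathbb R^{\Omega\times\Omega}$ and the objective $J(u,h)$ are continuously differentiable (for $h$ in a neighborhood of $Q$), and $J$ is bounded below on $\mathbb R^\Omega\times Q$. These assumptions are in force throughout. Put
$$A(h):=\mu\nabla^\top\nabla+K(h)^\top K(h),\qquad F(u,h):=A(h)u-K(h)^\top z .$$
The matrix $A(h)$ is positive definite, which is our only use of $\mu>0$. Hence
$$\min_u\ \frac\mu2\|\nabla u\|^2+\frac12\|K(h)u-z\|^2+\alpha\sum_{j\in\Omega}|(\nabla u)_j| \tag{1}$$
has a unique solution $S(h)$. The bilevel problem is to minimize $\widehat J(h):=J(S(h),h)$ over $Q$.

A pair $(u,h)$ with $h\in Q$ is *feasible* if $u=S(h)$. Write $x:=\nabla u$. By the optimality condition for (1), feasibility means that some $p\in(\mathbb R^2)^\Omega$ satisfies
$$F(u,h)+\alpha\nabla^\top p=0, \tag{2}$$
$$|p_j|\le1,\qquad |x_j|\,p_j=x_j\qquad(j\in\Omega). \tag{3}$$
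*Strict complementarity* means that $|p_j|<1$ whenever $x_j=0$.

## 3. Stationarity conditions.

Call a tuple $T=(u,h,p,v,w)$, with $h\in Q$, $v\in\mathbb R^\Omega$ and $w\in(\mathbb R^2)^\Omega$, *admissible* if it satisfies (2) and the adjoint equation
$$A(h)v+\alpha\nabla^\top w=-D_uJ(u,h)^\top . \tag{4}$$
Fix $\bar\tau>0$. With such a tuple we associate $x=\nabla u$, $y:=\nabla v$, and
$$g:=D_hJ(u,h)^\top+D_hF(u,h)^\top v,\qquad d(\tau):=h-P_Q[h-\tau g],\qquad r:=\|d(\bar\tau)\| .$$
The residual $r$ is continuous in $T$, and it vanishes exactly when $-g\in N_Q(h)$. Superscripts on $T$ carry over to all these quantities.

### 3.1. C-stationarity without active sets.

The following is the notion in [8, (20)–(21)].

**Definition 3.1** (C-stationarity). An admissible tuple is *C-stationary* if (3) holds, $-g\in N_Q(h)$, and for every $j\in\Omega$
$$\begin{cases}
y_j=|x_j|\xi_j,\ \ w_j=(I-p_jp_j^\top)\xi_j\ \text{ for some }\xi_j\in\mathbb R^2, &\text{if }x_j\ne0,\\
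y_j=0,&\text{if }|p_j|<1,\\
y_j\in\mathbb Rp_j,\ \ \langle w_j,y_j\rangle\ge0,&\text{if }x_j=0,\ |p_j|=1 .
\end{cases} \tag{5}$$
A pair $(u,h)$ is C-stationary if it is part of such a tuple. In particular, it is then feasible.

For $\delta\ge0$, consider instead the following relations, imposed at every pixel:
$$\begin{aligned}
&|p_j|\le1, &&\big|\,|x_j|p_j-x_j\big|\le\delta,\\
&\langle w_j,y_j\rangle\ge0,\qquad &&\big|\,|x_j|w_j-(I-p_jp_j^\top)y_j\big|\le\delta|w_j| .
\end{aligned} \tag{C$_\delta$}$$

**Lemma 3.2.** *An admissible tuple is C-stationary if and only if it satisfies $(\mathrm C_0)$ and $r=0$.*

*Proof.* The first line of $(\mathrm C_0)$ is (3). Assume it, and omit the index $j$. We compare (5) with the equation $|x|w=(I-pp^\top)y$.

For $x\neq0$, the equation is the first line of (5), with $\xi=y/|x|$. For $|p|<1$, we have $x=0$ and $I-pp^\top$ is invertible, so it says $y=0$. In both situations it implies $\langle w,y\rangle\ge0$. For $x=0$ and $|p|=1$, it says $y\in\mathbb Rp$. $\square$

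### 3.2. Exact and smoothed tuples.

The algorithm works with two kinds of admissible tuples. An *exact tuple* satisfies (3) and, for some $\xi\in(\mathbb R^2)^\Omega$,
$$y_j=|x_j|\xi_j,\qquad w_j=(I-p_jp_j^\top)\xi_j\qquad(j\in\Omega). \tag{6}$$
Equations (4) and (6) are the adjoint system [8, (26), (28)], whose variable $\eta$ equals $-\alpha\xi$.

For $\gamma>0$, a *$\gamma$-smoothed tuple* satisfies
$$p_j=\varphi_\gamma'(x_j),\qquad w_j=\varphi_\gamma''(x_j)y_j\qquad(j\in\Omega), \tag{7}$$
where $\varphi_\gamma$ is the convex $C^2$ function used in [8, 10]:
$$\varphi_\gamma(a):=\begin{cases}\dfrac{3|a|^2}{4\gamma}-\dfrac{|a|^4}{8\gamma^3}&\text{if }|a|<\gamma,\\[2mm] |a|-\dfrac{3\gamma}8&\text{if }|a|\ge\gamma .\end{cases}$$

Equations (2) and (7) say that $u$ is the minimizer $S_\gamma(h)$ of (1) with $|\cdot|$ replaced by $\varphi_\gamma$. The Hessian $M:=A(h)+\alpha\nabla^\top\varphi_\gamma''(x)\nabla$ of that problem is positive definite, and (4) reads $Mv=-D_uJ^\top$. Thus each $h\in Q$ has exactly one $\gamma$-smoothed tuple. By the classical implicit function theorem, $S_\gamma$ is $C^1$ with $M\,DS_\gamma=-D_hF$. Consequently $g$ is the gradient of the $C^1$ function $J_\gamma(h):=J(S_\gamma(h),h)$.

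**Lemma 3.3** (Uniform estimate). *Exact tuples satisfy $(\mathrm C_0)$, and $\gamma$-smoothed tuples satisfy $(\mathrm C_\gamma)$.*

*Proof.* Fix a pixel and omit its index. From (3) and (6) we obtain
$$|x|w=(I-pp^\top)y,\qquad\langle w,y\rangle=|x|\big(|\xi|^2-\langle p,\xi\rangle^2\big)\ge0 .$$
This settles exact tuples. It also settles smoothed pixels with $|x|\ge\gamma$, where (7) gives (3) and (6) with $\xi=y/|x|$.

Now let $t:=|x|/\gamma<1$ and $H:=\varphi_\gamma''(x)$. Then $p=\frac{3-t^2}{2\gamma}x$, so $|p|=\frac12(3t-t^3)\in[t,1]$ and
$$\big|\,|x|p-x\big|=|x|(1-|p|)\le\gamma .$$
In an orthonormal basis in which $x=(|x|,0)$,
$$\gamma H=\operatorname{diag}\Big(\tfrac32(1-t^2),\ \tfrac12(3-t^2)\Big),\qquad I-pp^\top=\operatorname{diag}\big(1-|p|^2,\ 1\big).$$
In particular $\langle w,y\rangle=\langle Hy,y\rangle\ge0$. Since $t\le|p|\le1$, each diagonal entry of $I-pp^\top$ lies between $0$ and the corresponding entry of $\gamma H$. The same is true of $|x|H=t\gamma H$. Subtracting, we find
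$$\big|\,|x|w-(I-pp^\top)y\big|=\big|\big(|x|H-(I-pp^\top)\big)y\big|\le|\gamma Hy|=\gamma|w| .\qquad\square$$

**Corollary 3.4** (Passage to the limit). *Let each $T^k$ be either an exact tuple, in which case we put $\delta^k:=0$, or a $\delta^k$-smoothed tuple. Suppose that $\{w^k\}$ is bounded and $r^k+\delta^k\to0$. Then $\{T^k\}$ is bounded, and all its accumulation points are C-stationary.*

*Proof.* The sequences $\{h^k\}$, $\{p^k\}$ and $\{w^k\}$ are bounded, and $A(\cdot)^{-1}$ is bounded on $Q$. So (2) bounds $\{u^k\}$, and then (4) bounds $\{v^k\}$. The residual $r$ and all expressions in (2), (4) and $(\mathrm C_\delta)$ are continuous in $(T,\delta)$. By Lemma 3.3, every accumulation point is therefore admissible and satisfies $(\mathrm C_0)$ and $r=0$. Lemma 3.2 applies. $\square$

The consistency result [8, Theorem 5.4] is the special case of smoothed tuples with $r^k=0$, taken along a convergent subsequence.

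## 4. Hybrid projected gradient method.

### 4.1. The algorithm.

Trial step sizes are taken from $\mathcal T:=\{\bar\tau\rho_\tau^l:l=0,1,\dots\}$. The Armijo condition for a function $f$ is
$$f(h^k-d^k(\tau))\le f(h^k)-\sigma_J\langle g^k,d^k(\tau)\rangle . \tag{8}$$
As in the convergence analysis of [8], the stopping tolerances are zero.

**Algorithm 4.1** (Hybrid projected gradient method).

**Require:** $0<\underline\tau<\bar\tau$; $\sigma_J,\rho_\tau,\rho_\gamma\in(0,1)$; $\sigma_h,\gamma^1>0$; $h^1\in Q$.

Set $R:=\widehat J(h^1)$. For $k=1,2,\dots$:

1. Solve (2)–(3) at $h^k$. If the computed solution violates strict complementarity, or if $\widehat J(h^k)>R$, go to step 4.
2. Complete this solution to an exact tuple $T^k$. If $r^k=0$, stop.
3. If no $\tau\in\mathcal T$ with $\tau\ge\underline\tau$ satisfies (8) for $f=\widehat J$, go to step 4. Otherwise let $\tau^k$ be the largest such $\tau$. Set $h^{k+1}:=h^k-d^k(\tau^k)$ and $\gamma^{k+1}:=\gamma^k$, update $R$, and end iteration $k$.
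4. Let $T^k$ be the $\gamma^k$-smoothed tuple at $h^k$, discarding any tuple from step 2.
5. If $r^k\le\sigma_h\gamma^k$, set $h^{k+1}:=h^k$ and $\gamma^{k+1}:=\rho_\gamma\gamma^k$. Otherwise let $\tau^k$ be the largest $\tau\in\mathcal T$ satisfying (8) for $f=J_{\gamma^k}$, and set $h^{k+1}:=h^k-d^k(\tau^k)$ and $\gamma^{k+1}:=\gamma^k$.

Iterations ending in step 3 are called *exact*, and $\mathcal I$ denotes the set of their indices. We consider two updates of the reference value $R$:
$$\text{printed rule: }\ R:=\widehat J(h^k),\qquad\qquad\text{corrected rule: }\ R:=\widehat J(h^{k+1}).$$

With the printed rule this is [8, Algorithm 5.5], up to two immaterial points. First, [8] continues the exact line search below $\underline\tau$ and then discards the result. Ending the search at $\underline\tau$ gives the same iterates, and this is why we need no differentiability of $\widehat J$. Second, in [8] the initial reference value is overwritten if the first iteration is a smoothed one. Our proof never uses the value of $R$ before its first update in step 3.

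**Remark 4.2.** Step 2 can always be carried out. Let $v$ minimize the strictly convex quadratic
$$\frac12\langle v,A(h)v\rangle+D_uJ(u,h)v+\frac\alpha2\sum_{x_j\ne0}\frac{\langle y_j,(I-p_jp_j^\top)y_j\rangle}{|x_j|},\qquad y=\nabla v,$$
subject to $y_j=0$ wherever $x_j=0$. At those pixels let $\alpha w_j$ be Lagrange multipliers, and put $\xi_j:=(I-p_jp_j^\top)^{-1}w_j$, as strict complementarity permits. Elsewhere define $\xi_j$ and $w_j$ by (6). The Lagrange condition is then (4).

### 4.2. Convergence analysis.

The next inequality is a weak form of standard projection estimates; compare [7].

**Lemma 4.3.** *For every admissible tuple and $0<\tau\le\bar\tau$,*
$$\|d(\tau)\|\le\tau\|g\|,\qquad\langle g,d(\tau)\rangle\ge\frac{r^2}{2\bar\tau^2}\,\tau .$$

*Proof.* The vector $d(\tau)$ is the projection of $\tau g$ onto the convex set $h-Q$, which contains $0$. Hence $\|\tau g-d(\tau)\|^2+\|d(\tau)\|^2\le\|\tau g\|^2$, which gives the first claim. With $\theta:=\tau/\bar\tau$, the set $h-Q$ also contains $\theta d(\bar\tau)$, so
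$$\|\tau g-d(\tau)\|^2\le\theta^2\|\bar\tau g-d(\bar\tau)\|^2\le\|\tau g\|^2-\theta^2r^2 .$$
Expanding the left side gives the second claim. $\square$

In particular, the line search in step 5 terminates, since there $r^k>0$ and $g^k$ is the gradient of $J_{\gamma^k}$ at $h^k$. If the algorithm stops in step 2, its last tuple is C-stationary by Lemmas 3.2 and 3.3. The main theorem concerns infinite runs.

**Theorem 4.4** (Convergence). *Let Algorithm 4.1 generate an infinite sequence $\{T^k\}$ with $\{w^k\}$ bounded.*

(i) *Under the corrected rule, $\{(u^k,h^k)\}$ has a feasible C-stationary accumulation point.*

(ii) *Under the printed rule the same holds, except possibly when all of the following occur:*

- *$\gamma^k$ is eventually constant;*
- *$\mathcal I$ is infinite but contains only finitely many pairs $k,k+1$;*
- *$\liminf_{k\in\mathcal I}r^k>0$.*

*Proof.* Under either rule, suppose that no accumulation point is C-stationary. Put $\delta^k:=0$ for $k\in\mathcal I$ and $\delta^k:=\gamma^k$ otherwise. By Corollary 3.4, applied to subsequences, there is $\varepsilon>0$ with
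$$r^k+\delta^k\ge\varepsilon\qquad\text{for all large }k. \tag{9}$$
A reduction of $\gamma^k$ at a large index thus requires $(1+\sigma_h)\gamma^k\ge\varepsilon$, so there are only finitely many reductions. For all large $k$, therefore, $\gamma^k$ equals a constant $\gamma$, and iteration $k$ takes an Armijo step with $r^k\ge\min(\varepsilon,\sigma_h\gamma)$. Lemma 4.3 provides $c>0$ such that, for these $k$,
$$\langle g^k,d^k(\tau)\rangle\ge c\tau\qquad(0<\tau\le\bar\tau). \tag{10}$$

Suppose that $\mathcal I$ is finite, so that all late steps are taken on $J_\gamma$. The gradient of $J_\gamma$ is bounded and uniformly continuous on $Q$, and $\|d^k(\tau)\|\le\tau\|g^k\|$. Hence
$$J_\gamma(h^k-d^k(\tau))=J_\gamma(h^k)-\langle g^k,d^k(\tau)\rangle+o(\tau)\qquad(\tau\to0),$$
uniformly in large $k$. By (10), condition (8) then holds on an interval $(0,\tau_0]\subset(0,\bar\tau]$ independent of $k$, so $\tau^k\ge\rho_\tau\tau_0$. Every late step lowers $J_\gamma$ by at least $\sigma_Jc\rho_\tau\tau_0$. This is impossible, because $J$ is bounded below.

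Thus $\mathcal I$ is infinite, and (8) and (10) give
$$\widehat J(h^{k+1})\le\widehat J(h^k)-\sigma_Jc\,\underline\tau\qquad\text{for all large }k\in\mathcal I. \tag{11}$$
Let $k'$ denote the successor of $k$ in $\mathcal I$. Under either rule, the test in step 1 ensures $\widehat J(h^{k'})\le\widehat J(h^k)$. Since $J$ is bounded below, $\widehat J(h^k)-\widehat J(h^{k'})\to0$. Comparison with (11) yields
$$\widehat J(h^{k'})>\widehat J(h^{k+1})\qquad\text{for all large }k\in\mathcal I .$$
Under the corrected rule this contradicts the test passed at iteration $k'$, which proves (i). Under the printed rule it shows that $k'\ne k+1$ for all large $k\in\mathcal I$. Together with (9) and the eventual constancy of $\gamma^k$, this proves (ii). $\square$

**Remark 4.5.** Lemma 5.8 of [8] claims that $\liminf_{k\in\mathcal I}r^k=0$ whenever $\mathcal I$ is infinite. The exception in (ii) can therefore occur only on runs for which that lemma fails.

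The statement of [8, Theorem 5.9] also refers to the M-stationarity system, numbered (19) there. We read this as a misprint for (20), since both the wording of that theorem and its proof concern C-stationarity.

## 5. A cycling example.

We show that the exception in Theorem 4.4(ii) does occur. Take a single pixel, so that $\nabla u=ue$ for a fixed nonzero $e\in\mathbb R^2$. We normalize $|e|=1$. For $|e|=\ell$, the same iterates result after replacing $\mu,\alpha,\gamma^1,\sigma_h$ below by $\mu/\ell^2,\alpha/\ell,\ell\gamma^1,\sigma_h/\ell$. Let
$$Q=[0,2],\quad K(h)=h,\quad\mu=1,\quad\alpha=z=32,\quad J(u,h)=h+(2-h)^2u^2 .$$
Choose $h^1=2$, $\gamma^1=10$, $\bar\tau=1$ and $\sigma_h=1/100$. The parameters $\underline\tau,\sigma_J,\rho_\tau,\rho_\gamma\in(0,1)$ are arbitrary.

**Proposition 5.1.** *For these data and the printed rule, $\{w^k\}$ is bounded and $(u^k,h^k)$ alternates between $(32/5,\,2)$ and $(5,1)$. The first point is not C-stationary, and the second is not feasible.*

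*Proof.* Here $F(u,h)=(1+h^2)u-32h$ and $S(h)=32\max(h-1,0)/(1+h^2)$.

Consider any admissible tuple with $h=2$ that satisfies $(\mathrm C_0)$. There $D_uJ=0$ and $D_hJ=1$. Multiplying (4) by $v$ gives $5v^2+32\langle w,y\rangle=0$, so $v=0$ and $g=1$. Since $-1\notin N_Q(2)=[0,\infty)$, the point $(S(2),2)=(32/5,2)$ is not C-stationary.

In the first iteration $R=\widehat J(2)=2$, and strict complementarity holds because $S(2)\neq0$. We have $g^1=d^1(1)=r^1=1$, and $\widehat J(1)=1\le2-\sigma_J$. The exact step to $h=1$ is accepted, and the printed rule leaves $R=2$.

At $h=1$, equations (2)–(3) force $u=0$ and $p=e$. Strict complementarity fails, so the second iteration is smoothed. For $|u|<10$ its state equation is
$$2u+32\Big(\frac{3u}{20}-\frac{u^3}{2000}\Big)=32,$$
which is solved by $u=5$. The pair $(5,1)$ is infeasible, as $S(1)=0$. Equation (4) becomes $(2+\frac{18}5)v=-10$. Thus $v=-\frac{25}{14}$ and
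$$g=-49-22v=-\frac{68}7 .$$
The full projected step leads to $h=2$, and $r=1>\sigma_h\gamma=\frac1{10}$, so $\gamma$ is not reduced. The step is accepted, because
$$J_{10}(2)=2\le26-\tfrac{68}7\sigma_J=J_{10}(1)-\sigma_J\langle g,d(1)\rangle .$$

The third iteration starts with $h=2$, $\gamma=10$ and $R=2$, exactly as the first did. The tuples are uniquely determined, so the run has period two. In particular, $\{w^k\}$ is bounded. $\square$

Under the corrected rule, the first iteration sets $R=1$, and the exact step from $h=2$ cannot be repeated.
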